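# Stable dispersion of all-to-all robot swarms on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium of the heterogeneous Lohe model on the $n$-sphere is dispersed if no open hemisphere contains all agents. For $n\ge2$, such equilibria are known to be unstable when the frequencies are small. On the circle, all-to-all coupling with equal gains makes them unstable for all frequencies and leaves at most one stable locked state. This paper asks whether the same network protects a swarm in higher dimensions. It does not. For every $n\ge2$ and all sufficiently large $N$, we construct uniformly bounded frequencies for which a swarm of $N$ agents has an exponentially stable dispersed equilibrium. For even $n$, the largest possible number of such equilibria is exponential in $N$. For $n=2$, a fixed fraction of the agents can rest at points that repel them at a fixed rate when the mean field is frozen, while the swarm has a spectral gap independent of $N$.

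## I. INTRODUCTION

The Lohe model describes robots that align their pointing directions while each is subject to its own drift. A basic requirement is that the swarm should not get stuck in a configuration that is spread over the sphere. Markdahl, Proverbio, and Goncalves [1] proved that, for $n\ge2$, every dispersed equilibrium on a connected network is exponentially unstable if the frequency matrices satisfy an explicit bound. One may ask whether a good enough network makes the bound unnecessary.

The natural candidate is the complete graph with equal gains, where each agent responds only to the centroid $h$. If $h$ is held fixed, a small displacement of an agent resting at $x_j$ decays at the rate $\langle x_j,h\rangle$, whatever its frequency matrix. An agent behind the equator defined by $h$ is therefore repelled from its position. Since its influence on $h$ is of order $1/N$, one expects it to leave. On the circle this conclusion is correct.

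We show that it fails on every higher sphere once $N$ is large. For even $n$, one choice of frequencies can support $2^{cN}$ stable dispersed equilibria, which is optimal up to the constant $c$. On $\mathcal S^2$, the failure persists at the macroscopic level: the fraction of agents behind the equator, their distance from it, and the spectral gap can all stay bounded away from zero as $N\to\infty$. The frequencies in these results are designed, and they are of the same order as the total coupling of one agent.

### A. Literature review

The model originates in [2], [3]. With identical frequencies it synchronizes almost globally on connected undirected graphs for $n\ge2$ [4], and its all-to-all version has a description in terms of hyperbolic geometry [5]. The results of [1], [6] on general heterogeneous frequencies assume a bound on the parameters.

For the all-to-all Kuramoto model, Aeyels and Rogge [7] and Mirollo and Strogatz [8] showed that at most one locked state is stable, up to rotation, and that it lies in a half circle. The closest work on spheres is that of Chandra, Girvan, and Ott [9]. They derive the single-agent criterion above and build a mean-field theory for random frequencies by assuming that each agent approaches its attracting fixed point. Our results do not contradict that theory, but they show that its criterion is not necessary for stability.

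Heterogeneity is known to stabilize states in other oscillator models [10]. Moreover, any real matrix with negative trace can be stabilized by adding a skew-symmetric matrix [11]. That result does not apply here, since each frequency matrix acts on a single agent. Our construction on $\mathcal S^2$ is inspired by Szegő's theorem on the partial sums of the exponential series [12], and it uses the contour argument behind the exponential accuracy of the trapezoidal rule [13].

## II. PRELIMINARIES

Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. The Hermitian part of a matrix is $\operatorname{He}X=\frac12(X+X^*)$. A *complex structure* on a subspace is a real skew-symmetric matrix $J$ such that $-J^2$ is the orthogonal projection onto that subspace. One exists whenever the dimension of the subspace is even.

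**Definition 1.** Let $A$ be the linearization at an equilibrium $x$, acting on the tangent space of $(\mathcal S^n)^N$. The *spectral abscissa* $\eta(x)$ is the largest real part of an eigenvalue of $A$. We call $x$ *exponentially stable* if $\eta(x)<0$ and *exponentially unstable* if $\eta(x)>0$.

### A. The all-to-all Lohe model

After a rescaling of time, the model on the complete graph with equal gains is
$$\dot x_j=\Omega_jx_j+P_jh,\qquad P_j=I-x_jx_j^\top,\qquad h=\frac1N\sum_{k=1}^Nx_k, \tag{1}$$
where $x_j\in\mathcal S^n$ and $\Omega_j\in\mathsf{so}(n+1)$. At an equilibrium we set
$$\lambda_j=\langle x_j,h\rangle,\qquad \Sigma_j=P_j\Omega_jP_j,$$
and call $\Sigma_j$ the *spin* of agent $j$.

### B. Notions of dispersion

**Definition 2.** Following [1], a configuration is *dispersed* if it is not contained in an open hemisphere. It is *strictly dispersed* if it is not contained in a closed hemisphere. It is *$c$-dispersed* if, for every unit vector $y$, at least $cN$ agents satisfy $\langle x_j,y\rangle\le-c$.

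Strict dispersion is an open condition, and it is implied by $c$-dispersion with $c>0$.

## III. MAIN RESULTS

This section states the results and sketches the ideas. Complete proofs are given in the Appendix.

**Theorem 3.** *For $n=1$, every dispersed equilibrium of (1) is exponentially unstable. For each $n\ge2$ and all sufficiently large $N$, there are frequencies with $\|\Omega_j\|<3$ for which (1) has an exponentially stable dispersed equilibrium.*

The case $n=1$ is classical [7], [8] and is included for comparison.

**Theorem 4.** *Let $n\ge2$ be even. There is $c>0$ such that, for all sufficiently large $N$, system (1) has at least $2^{cN}$ exponentially stable, strictly dispersed equilibria for a nonempty open set of frequencies with $\|\Omega_j\|<3$. No choice of frequencies gives more than $2^{(n+2)N}$ exponentially stable equilibria.*

**Theorem 5.** *Let $n=2$. There is $c>0$ such that, for all sufficiently large $N$, there are frequencies with $\|\Omega_j\|<3$ for which (1) has a $c$-dispersed equilibrium $x$ with $\|h\|=\frac1{10}$ and $\eta(x)\le-c$.*

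*Proof sketch:* The linearization is a feedback loop. A displacement of $h$ moves the agents, and they move $h$ through a transfer matrix $F(s)$. For even $n$, we place most agents in a *reservoir* whose transfer matrix is close to
$$F_*(s)=\frac{W}{\sqrt{(s+0.01)^2+4}},\qquad \tfrac12I\preceq W\preceq I .$$
The reservoir is stable, yet $\operatorname{He}F_*\succ I$ near $s=2\mathrm i$. At these frequencies it reverses the sign of an agent's feedback on itself. Agents on the equator with spins near $2$ are then damped. Antipodal pairs of such agents have two rest positions with the same centroid, and independent choices give Theorem 4. Odd $n$ requires a separate construction, since every spin then has a kernel in the tangent space.

For Theorem 5, we place the poles of a fixed fraction of the agents on small circles that cross the imaginary axis. Their density is chosen so that the continuum version of $\det(I-F)$ vanishes identically inside each circle. The eigenvalues of the finite swarm then withdraw from the circles towards their centers, which lie in the left half-plane. $\blacksquare$

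The equilibria in Theorem 5 necessarily have transients that are exponentially large in $N$.

**Proposition 6.** *Suppose that $\|\Omega_j\|\le3$ for all $j$ and that $k\ge1$ agents of an equilibrium satisfy $\lambda_j\le-\delta<0$. Then $\sup_{t\ge0}\|e^{tA}\|\ge e^{\delta k/90}-1$.*

**Remark 7.** Theorem 5 has a scalar analogue. Let $p(s)=\sum_{k\le N}(Ns)^k/k!$, and let $D$ be the diagonal matrix of its zeros. The characteristic polynomial of $D+\frac1N\mathbf 1\mathbf 1^\top$ is proportional to $p-p'/N=(Ns)^N/N!$. This matrix is therefore nilpotent, although a positive fraction of the zeros of $p$ lie in the right half-plane [12]. On the sphere, the position of an agent determines both the real part of its pole and its matrix residue, so we replace the explicit formula by a fixed point argument.

## IV. FUTURE WORK

All-to-all coupling does not remove the need for a frequency bound when $n\ge2$. Our constants are not optimized, and the smallest swarm with a stable dispersed equilibrium is not determined here. We have not proved Theorem 4 for odd $n$ or Theorem 5 for $n\ge3$. It also remains to estimate the basins of these equilibria and the probability that they occur for random frequencies.

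## APPENDIX

### A. The linearized system

Positions and spins can be prescribed freely. Given any configuration and skew-symmetric matrices $\Sigma_j$ with $\Sigma_jx_j=0$, set
$$\Omega_j=\Sigma_j+x_jh^\top-hx_j^\top. \tag{2}$$
Then $\Omega_jx_j=-P_jh$ and $P_j\Omega_jP_j=\Sigma_j$. The configuration is thus an equilibrium with the given spins, and $\|\Omega_j\|\le\|\Sigma_j\|+\|h\|$.

Differentiating (1) at an equilibrium in the directions $v_j\perp x_j$ gives
$$(Av)_j=(\Sigma_j-\lambda_j)v_j+P_ju,\qquad u=\frac1N\sum_kv_k. \tag{3}$$
The normal components cancel because $\langle x_j,\Omega_jv_j\rangle=\langle h,v_j\rangle$.

Let $D$ be the block diagonal operator with blocks $\Sigma_j-\lambda_j$. The *transfer matrix* of a group $\mathcal I$ of agents is
$$F_{\mathcal I}(s)=\frac1N\sum_{j\in\mathcal I}(s+\lambda_j-\Sigma_j)^{-1}P_j,$$
with inverses taken on the complexified tangent spaces. Write $F$ for the transfer matrix of the whole swarm. Off the spectrum of $D$, Sylvester's determinant identity yields
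$$\det(s-A)=\det(s-D)\det(I-F(s)). \tag{4}$$
If $\Sigma_j=\sigma J$ for a complex structure $J$ on $x_j^\perp$, then
$$(s+\lambda_j-\Sigma_j)^{-1}P_j=\frac{\Pi}{s-p}+\frac{\overline\Pi}{s-\bar p},\qquad p=-\lambda_j+\mathrm i\sigma,\quad \Pi=\tfrac12(P_j-\mathrm iJ). \tag{5}$$
Here $\Pi$ is an orthogonal projection of rank $n/2$.

### B. The reservoir

In Appendices B–E, $n$ is even, $r=1/10$, and the intended centroid is $h=re_0$. All $\lambda_j$ are computed with this $h$. Define
$$W=\operatorname{diag}\Big(1-r^2,\,1-\tfrac{1-r^2}n,\dots,1-\tfrac{1-r^2}n\Big),\qquad F_*(s)=\frac W{\sqrt{(s+r^2)^2+4}}$$
on $\mathbb H=\{\operatorname{Re}s\ge-r^2/2\}$, using the principal square root.

**Lemma 8.** *For every $\varepsilon>0$ there is $\tau\in(0,1)$ such that the following holds for all sufficiently large $N$. If $(1-\tau)N\le L\le N$ and $\|b-h\|\le\tau$, there is a group of $L$ agents with mean position $b$, with $\|\Sigma_j\|\le2$ and $\lambda_j\ge\frac34r^2$, whose transfer matrix $F_0$ satisfies $\sup_{\mathbb H}\|F_0-F_*\|\le\varepsilon$. The positions and spins depend continuously on $b$, and so does $F_0$ in the supremum norm.*

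*Proof:* First let $b=h$, and write $L=2nQ+L'$ with $2\le L'<2n+2$. At each of the $2n$ points $h\pm\sqrt{1-r^2}\,e_k$, $1\le k\le n$, choose a complex structure $J$ on the tangent space and place $Q$ agents with spins
$$2\cos\frac{(2l-1)\pi}{2Q}\,J,\qquad l=1,\dots,Q.$$
Give the other $L'$ agents zero spin and space them equally on a circle in $\mathcal S^n$ centered at $h$. The mean position is $h$, and every $\lambda_j$ equals $r^2$.

The average of the tangent projections at the $2n$ points is $W$, and the spins at each point are symmetric under a change of sign. By (5), $F_0$ is therefore $(L/N)W$ times a Riemann sum for
$$\frac1\pi\int_0^\pi\frac{d\theta}{s+r^2-2\mathrm i\cos\theta}=\frac1{\sqrt{(s+r^2)^2+4}},$$
up to an error $O(1/N)$. The integrand is Lipschitz in $\theta$, uniformly on $\mathbb H$. Hence $F_0-F_*=O(\tau+1/N)$.

For $b$ near $h$, replace $r$ by $\|b\|$ in the positions and rotate $e_0$ to $b/\|b\|$. Transport the spins by rotations close to the identity. All data change continuously and by $O(\tau)$. For small $\tau$ we have $\lambda_j\ge\frac34r^2$, so the resolvents have norm at most $4/r^2$ on $\mathbb H$. Thus $F_0$ also changes continuously and by $O(\tau)$. $\blacksquare$

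If at most $\tau N/4$ agents lie outside the reservoir, the centroid of the swarm equals $h$ exactly when
$$b=h+\frac1L\sum_{j\notin\text{reservoir}}(h-x_j). \tag{6}$$
The right-hand side is always within $\tau$ of $h$.

We need two properties of $F_*$. Each diagonal entry $w$ of $W$ lies in $[\frac12,1]$. If $I-F_*(s)$ were singular, then $(s+r^2)^2=w^2-4<0$ for some such $w$, which is impossible on $\mathbb H$. Since $F_*$ vanishes at infinity, $(I-F_*)^{-1}$ is bounded on $\mathbb H$. At $s=2\mathrm i$, the radicand is $0.0001+0.04\mathrm i$, so
$$\operatorname{He}F_*(2\mathrm i)\succeq\frac{\cos(\pi/4)}{2\sqrt{0.0401}}\,I\succ\tfrac74I .$$

Let $\mathcal B$ be the union of the two discs $|s\mp2\mathrm i|\le d$. There is a constant $C_0$ such that, for all sufficiently small $d,\varepsilon>0$, we have $\mathcal B\subset\mathbb H$ and every matrix $E$ with $\|E\|\le2\varepsilon$ satisfies
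$$\|(I-F_*(s)-E)^{-1}\|\le C_0\quad(s\in\mathbb H), \tag{7}$$
$$\operatorname{He}(F_*(s)+E)\succeq\tfrac32I\quad(s\in\mathcal B). \tag{8}$$

### C. Proof of Theorem 4

*Pairs with two rest positions.* For $\sigma\in[2-d/2,2+d/2]$, put $\omega=\sqrt{\sigma^2+r^2}$ and
$$\Omega(\sigma)=\omega(e_1e_0^\top-e_0e_1^\top)+\sigma J',\qquad x^\pm(\sigma)=\frac{re_1\pm\sigma e_2}{\omega}.$$
Here $J'$ is a complex structure on $\operatorname{span}(e_3,\dots,e_n)$, with $J'=0$ if $n=2$.

We have $\Omega(\sigma)x^\pm=-h$ and $x^\pm\perp h$, so both points are rest positions with $\lambda=0$. With $w^\pm=(\sigma e_1\mp re_2)/\omega$, the spin at $x^\pm$ is
$$\sigma\big(w^\pm e_0^\top-e_0(w^\pm)^\top+J'\big),$$
which is $\sigma$ times a complex structure on the tangent space. A *pair* consists of this agent and a partner with frequency $-\Omega(\sigma)$ at $-x^\pm$. The partner has the same tangent space and the opposite spin.

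Let $M=\lfloor m_0N\rfloor$ for a small constant $m_0>0$. Take $M$ pairs, together with $2n$ single agents at $\pm e_1,\dots,\pm e_n$ whose spins are $\sigma$ times complex structures. Use $M+2n$ distinct values of $\sigma$ from the above interval. Call all these agents *equatorial*. The remaining agents form the reservoir, with $b$ given by (6).

The positions in each pair sum to zero. Hence all $2^M$ choices of signs give equilibria of one and the same system (1).

*Stability.* Fix one of these equilibria and let $\operatorname{Re}s\ge0$. If $s\notin\mathcal B$, then $s$ is not an eigenvalue of $D$. The transfer matrix of the equatorial agents has norm at most $2(2M+2n)/(Nd)$, which is below $\varepsilon$ for small $m_0$ and large $N$. By (4) and (7), $s$ is not an eigenvalue of $A$.

Now let $s\in\mathcal B$ and $Av=sv$. An equatorial agent satisfies $(s-\Sigma_j)v_j=P_ju$, so
$$\operatorname{Re}u^*v_j=\operatorname{Re}s\,\|v_j\|^2\ge0.$$
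Eliminating the reservoir from (3) and using (8) gives
$$\|u\|^2=\operatorname{Re}u^*F_0(s)u+\frac1N\sum_{j\text{ equatorial}}\operatorname{Re}u^*v_j\ge\tfrac32\|u\|^2 .$$
Thus $u=0$. The reservoir components of $v$ then vanish, and the others satisfy $\Sigma_jv_j=sv_j$ and $\sum_jv_j=0$.

Since the values of $\sigma$ are distinct, $v$ is supported on one single agent or one pair. In the first case $v=0$. In the second, the two components lie in the eigenspaces of one matrix for the distinct eigenvalues $s$ and $-s$. Their sum is zero, so again $v=0$. Hence $\eta<0$.

*Strict dispersion.* Move the single agents to $\pm\sqrt{1-\xi^2}\,e_k-\xi e_0$ and transport their spins. Update their frequencies and those of the reservoir by (6) and (2). For small $\xi>0$, all $2^M$ equilibria remain exponentially stable.

Let $y\ne0$. If $\langle y,e_0\rangle\ge0$, one of the single agents has negative inner product with $y$. Otherwise $\langle h,y\rangle<0$, so some agent does. The equilibria are therefore strictly dispersed. By the implicit function theorem they persist, with both properties, for an open set of frequencies. All frequency matrices used have norm below $3$.

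*Upper bound.* Equilibria solve the $(n+2)N$ quadratic equations
$$\Omega_jx_j+\frac1N\sum_kx_k-\lambda_jx_j=0,\qquad x_j^\top x_j=1$$
in the $(n+2)N$ unknowns $(x_j,\lambda_j)$. A null vector $(v,\mu)$ of their Jacobian has $v_j\perp x_j$ and $Av=0$. If $\eta<0$, this forces $v=0$ and then $\mu=0$. Bézout's theorem bounds the number of nondegenerate solutions by the product of the degrees, which is $2^{(n+2)N}$. $\blacksquare$

### D. Proof of Theorem 5: circles of poles

Let $n=2$. We choose small constants in the following order: first $d$ and $\varepsilon$, then $\tau$ from Lemma 8, then $m_0\le\tau/12$, and then $R\le d/64$. None depends on $N$. Put $M=\lfloor m_0N\rfloor$ and $m=M/N$, so that $m_0/2\le m\le m_0$ for large $N$. The reservoir has $N-3M$ agents. All estimates are uniform in $\|b-h\|\le\tau$, and $b$ is fixed at the end.

*Function space.* Let $\mathcal W$ be the Banach algebra of scalar or matrix Laurent series with norm $\|f\|_{\mathcal W}=\sum_k\|f_k\|4^{|k|}$. Let $\mathcal W_+$ be its subalgebra of power series. Define
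$$T_+f=\sum_{k\ge1}f_kz^{k-1},\qquad T_-f=\sum_{k\le0}f_kz^{k-1}.$$
Then $T_+f+T_-f=f/z$ and $\|T_+f\|_{\mathcal W}\le\|f\|_{\mathcal W}$. Also $\|T_-f(z)\|\le\|f\|_{\mathcal W}/|z|$ for $|z|\ge\frac14$.

*Geometry.* Choose unit vectors $y_1,y_2,y_3\perp e_0$ at mutual angles $2\pi/3$. For $\ell=1,2,3$, set
$$a_\ell=-\tfrac23R+\mathrm i\Big(2+\frac{(\ell-2)d}4\Big),\qquad \xi(z)=\frac Rr\Big(\frac23-\frac{z+z^{-1}}2\Big),$$
$$X_\ell(z)=\sqrt{1-\xi^2}\,y_\ell+\xi e_0,\qquad \Pi_\ell(z)=\tfrac12\big(I-X_\ell X_\ell^\top-\mathrm i[X_\ell]_\times\big),$$
where $[x]_\times$ is the cross product matrix.

For $|z|=1$, consider an agent at $X_\ell(z)$ with spin $\operatorname{Im}(a_\ell+Rz)\,[X_\ell(z)]_\times$. In (5), it has pole $p=a_\ell+Rz$ and residue $\Pi_\ell(z)$. By the identity theorem, $\Pi_\ell(z)$ has rank at most one throughout $\frac14\le|z|\le4$. Since $\|\xi\|_{\mathcal W}\le50R$, we can write
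$$\Pi_\ell=\pi_\ell\pi_\ell^*+R\Delta_\ell,\qquad \|\Delta_\ell\|_{\mathcal W}\le C_1,$$
where the unit vector $\pi_\ell$ and the constant $C_1$ do not depend on $R$.

*Densities.* The matrix $K_*=F_*(2\mathrm i)-I$ has positive definite Hermitian part, so $\pi_\ell^*K_*^{-1}\pi_\ell\ne0$. There are thus absolute constants $\varepsilon_0,C_2>0$ such that the maps
$$\Psi_\ell(K)=(\pi_\ell^*K^{-1}\pi_\ell)^{-1}\in\mathcal W_+$$
are defined, Lipschitz, and bounded by $C_2$ on the ball $\|K-K_*\|_{\mathcal W}\le\varepsilon_0$ in $\mathcal W_+$.

For scalar $g_\ell\in\mathcal W_+$ of norm at most $C_2$, let
$$\rho_\ell(z)=1+\frac Rm\Big(zg_\ell(z)+z^{-1}\overline{g_\ell(1/\bar z)}\Big).$$
This function is real on the unit circle and has mean one there. For small $R$, we have $\|\rho_\ell-1\|_{\mathcal W}\le8RC_2/m\le\frac1{10}$ and $\|\rho_\ell\Pi_\ell\|_{\mathcal W}\le2$. Define
$$G_\ell(s)=\frac mR\,T_-(\rho_\ell\Pi_\ell)\Big(\frac{s-a_\ell}R\Big),\qquad F^{\rm out}(s)=F_0(s)+\sum_{\ell=1}^3\Big(G_\ell(s)+\overline{G_\ell(\bar s)}\Big).$$
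Each of the six added terms has norm at most $16m/d$ at distance at least $d/8$ from its center $a_\ell$ or $\bar a_\ell$.

*The inner determinant.* For $\frac14\le|z|\le4$, put
$$F_\ell^{\rm in}(z)=F^{\rm out}(a_\ell+Rz)-\frac mR\,\frac{\rho_\ell(z)\Pi_\ell(z)}z. \tag{9}$$
Since $T_+\rho_\ell=(R/m)g_\ell$, we have $F^{\rm in}_\ell-I=K_\ell-g_\ell\pi_\ell\pi_\ell^*$, where
$$K_\ell(z)=(F^{\rm out}-G_\ell)(a_\ell+Rz)-I-mT_+(\rho_\ell\Delta_\ell)(z).$$
The function $F^{\rm out}-G_\ell$ is holomorphic on $|s-a_\ell|\le d/8$. By Cauchy's estimates and $R\le d/64$, any holomorphic function on this disc has $\mathcal W_+$ norm in $z$ at most twice its supremum. Therefore
$$\|K_\ell-K_*\|_{\mathcal W}\le2\Big(\max_{|s-2\mathrm i|\le d}\|F_*(s)-F_*(2\mathrm i)\|+\varepsilon+\frac{80m}d\Big)+2mC_1 .$$
Choose $d$, $\varepsilon$, and $m_0$ so that this is at most $\varepsilon_0$.

The matrices $K_\ell$ depend on $g=(g_1,g_2,g_3)$ only through the products $m\rho_1,m\rho_2,m\rho_3$. The same estimates show that their Lipschitz constant in $g$ is $O(R/d)$. For small $R$, the map $g\mapsto(\Psi_\ell(K_\ell))_{\ell}$ is thus a contraction of the product of the three closed balls of radius $C_2$. Let $g$ be its fixed point, which depends continuously on $b$. Since
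$$\det(K_\ell-g_\ell\pi_\ell\pi_\ell^*)=\det K_\ell\cdot(1-g_\ell\pi_\ell^*K_\ell^{-1}\pi_\ell),$$
we obtain
$$\det(I-F_\ell^{\rm in}(z))\equiv0. \tag{10}$$

*The outer determinant.* Let $\operatorname{Re}s\ge-R/6$. Then $z=(s-a_\ell)/R$ has $\operatorname{Re}z\ge\frac12$, and
$$\operatorname{Re}T_-\rho_\ell(z)\ge\frac{\operatorname{Re}z-\|\rho_\ell-1\|_{\mathcal W}}{|z|^2}>0 .$$
In the decomposition
$$G_\ell=\frac mR(T_-\rho_\ell)\pi_\ell\pi_\ell^*+mT_-(\rho_\ell\Delta_\ell),$$
the first term therefore has positive semidefinite Hermitian part. The second has norm at most $3mC_1$. The same holds for the conjugate terms.

Require also that $18m_0C_1\le\varepsilon$ and $96m_0/d\le\varepsilon$. On $\mathcal B$, (8) gives $\operatorname{He}F^{\rm out}\succeq\frac32I$. Off $\mathcal B$, (7) applies with $E=F^{\rm out}-F_*$. Thus
$$|\det(I-F^{\rm out}(s))|\ge c_0:=\min(\tfrac18,C_0^{-3})\qquad(\operatorname{Re}s\ge-R/6). \tag{11}$$

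### E. Proof of Theorem 5: placing the agents

Now fix $R$ and let $N\to\infty$. Implied constants may depend on $R$, but not on $N$ or $b$. In particular, $F^{\rm out}$ is uniformly bounded on $\operatorname{Re}s\ge-R/6$, and $F_\ell^{\rm in}$ is uniformly bounded on $|z|\le2$.

*Nodes.* Fix $\ell$ and suppress this index. With $\rho_k$ denoting the Laurent coefficients of $\rho$, let
$$\Phi(z)=z\exp\Big(\sum_{k\ne0}\frac{\rho_k}kz^k\Big),\qquad\text{so that}\qquad\frac{z\Phi'}\Phi=\rho .$$
On the unit circle the exponent is imaginary and $\rho>0$, so $\Phi$ is a diffeomorphism of that circle. Since $|\rho-1|\le0.1$, the number $\log|\Phi(z)|$ lies between $0.9\log|z|$ and $1.1\log|z|$ for $\frac14\le|z|\le4$.

The equation $\Phi^M=1$ consequently has exactly $M$ solutions $z_1,\dots,z_M$ in this annulus. They are simple and lie on the unit circle. For each of them, place one agent as described in Appendix D. Do this for all three values of $\ell$.

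The positions of these $3M$ agents depend continuously on $b$. The right-hand side of (6) is therefore a continuous map of the ball $\|b-h\|\le\tau$ into itself. Let $b$ be a fixed point, which exists by Brouwer's theorem. The centroid is now exactly $h$, and (2) gives frequencies of norm below $3$.

*Quadrature.* Put
$$f=\rho\Pi,\qquad \Theta=\frac{\Phi^M}{\Phi^M-1},\qquad U(z)=\frac1M\sum_{j=1}^M\frac{\Pi(z_j)}{z-z_j},\qquad q=2^{-1.8M}.$$
The poles on the circle around $a_\ell$ contribute $\frac mRU((s-a_\ell)/R)$ to $F(s)$.

The function $\rho(\zeta)\Theta(\zeta)/\zeta$ is $1/M$ times the logarithmic derivative of $\Phi^M-1$, so it has residue $1/M$ at each node. Integrate
$$\frac{f(\zeta)\Theta(\zeta)}{\zeta(z-\zeta)}$$
over the boundary of $\frac14\le|\zeta|\le4$. We have $\Theta=O(q)$ on the inner circle and $\Theta=1+O(q)$ on the outer circle. For $z$ not a node, the residue theorem gives
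$$U(z)=T_-f(z)+(\Theta(z)-1)\frac{f(z)}z+O(q)\qquad(\tfrac12\le|z|\le2), \tag{12}$$
$$U(z)=T_-f(z)+O(q)\qquad(|z|\ge5). \tag{13}$$
The function $U-T_-f$ is holomorphic for $|z|>1$ and vanishes at infinity. By (12) and the maximum principle, it is $O(2^{-0.9M})$ on $|z|\ge2$.

*Spectral gap.* Let $\operatorname{Re}s\ge-R/6$. If $s$ is at distance at least $2R$ from all six centers, then $s$ is not an eigenvalue of $D$, and $F=F^{\rm out}+O(2^{-0.9M})$. By (4) and (11), $s$ is not an eigenvalue of $A$ for large $N$.

Since $A$ is real, it remains to consider $s=a_\ell+Rz$ with $|z|\le2$ and $\operatorname{Re}z\ge\frac12$. Apply (12) to this circle and (13) to the other five. By (9),
$$F=(1-\Theta)F_\ell^{\rm in}+\Theta F^{\rm out}+E,\qquad E=O(q),$$
away from the nodes. The matrix $F^{\rm out}-F_\ell^{\rm in}$ has rank at most one, and the determinant is affine along any such direction. As $1-\Theta=-\Theta\Phi^{-M}$, it follows that
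$$\det(I-F)=\Theta\Big[\det(I-F^{\rm out}-E)-\Phi^{-M}\det(I-F_\ell^{\rm in}-E)\Big].$$
By (10), the last determinant is $O(q)$, while $|\Phi^{-M}|\le2^{1.1M}$. The bracket is thus $\det(I-F^{\rm out})+O(2^{-0.7M})$. For large $N$, (4) and (11) give
$$|\det(s-A)|\ge\tfrac12c_0\,|\Theta(z)\det(s-D)| .$$
In this region $\Theta$ has no zeros, and its poles are the nodes. The zeros of $\det(s-D)$ there are the same nodes. Both are simple, so the product extends continuously and without zeros. Hence $\det(s-A)\ne0$ throughout the region, including at the nodes. This proves $\eta(x)<-R/6$.

*Dispersion.* On the unit circle, $\frac d{d\theta}\arg\Phi(e^{\mathrm i\theta})=\rho\ge0.9$. Each of the arcs $\operatorname{Re}z\ge\frac56$ and $\operatorname{Re}z\le\frac12$ has length greater than $1.1$, so each contains at least $M/7$ nodes for large $N$. With $\xi_0=R/(6r)$, the corresponding agents have heights $\xi\le-\xi_0$ and $\xi\ge\xi_0$, respectively.

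Write a unit vector as $y=\alpha e_0+y'$ with $y'\perp e_0$. Choose $\ell$ with $\langle y_\ell,y'\rangle\le-\|y'\|/2$, and choose an arc on which $\alpha\xi\le0$. Since $R$ is small, the agents on this arc satisfy
$$\langle x_j,y\rangle\le-\tfrac14\|y'\|-\xi_0|\alpha|\le-\xi_0 .$$
Theorem 5 follows with $c=\min(R/6,\,m_0/14)$. $\blacksquare$

### F. Proof of Theorem 3

For $n=1$, all spins vanish. By (3), $A$ is symmetric with diagonal entries $1/N-\lambda_j$. If $\eta\le0$, then $\lambda_j\ge1/N$ for all $j$, so the equilibrium is not dispersed. Even $n$ is covered by Theorem 4. It remains to treat odd $n\ge3$.

*A different reservoir.* Put $\mathcal Y=\operatorname{span}(e_2,\dots,e_n)$ and $Q_k=I-e_ke_k^\top$. Let $J_{kl}$ be a complex structure on $\{e_k,e_l\}^\perp$. For small $\gamma>0$, define
$$G(s)=(1-\gamma)\big(s+1-\tfrac17J_{01}\big)^{-1}Q_0+\frac\gamma2\sum_\pm(s+1\pm J_{02})^{-1}Q_0 .$$
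The second term is diagonal. Its entries are $\gamma/(s+1)$ on $e_2$ and $\gamma(s+1)/((s+1)^2+1)$ on $e_1,e_3,\dots,e_n$. Hence $G$ is block diagonal with respect to $\mathbb Re_0\oplus\mathbb Re_1\oplus\mathcal Y$, and its first block is zero.

We have $\|G(s)\|<1$ for $\operatorname{Re}s\ge0$. Indeed, the two terms have norms at most $1-\gamma$ and $\gamma$. On $e_1$, the second bound is always strict. On $\mathcal Y$, the first is strict unless $s=\pm\mathrm i/7$, and the second is strict unless $s=0$.

Let $\beta=0.12$. For $\gamma=0$, the $\mathcal Y$ block of $I-G(0)$ is normal with eigenvalues $(1\pm7\mathrm i)/50$, whose modulus exceeds $\beta$. For general $\gamma$, the $e_1$ block equals $\gamma/2$. Thus, for small $\gamma>0$,
$$I-G(0)-\zeta Q_1\ \text{ is invertible whenever }|\zeta|\le\beta. \tag{14}$$

For small $\nu>0$, place a fraction $1-\beta\nu$ of the reservoir at $e_0$. Give these agents the spins $\frac17J_{01}$, $J_{02}$, and $-J_{02}$ in the proportions $1-\gamma$, $\gamma/2$, and $\gamma/2$. Place a fraction $\beta\nu/2$, with zero spin, at each of the points $\pm\sqrt{1-\nu^2}\,e_1+\nu e_0$. This population has centroid $(1-O(\nu))e_0$. Its transfer matrix is block diagonal and satisfies
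$$F_\nu(s)=G(s)+\frac\beta{1+s/\nu}Q_1+O(\nu)$$
uniformly for $\operatorname{Re}s\ge0$.

For small $\nu$, $I-F_\nu$ is invertible on this half-plane. Otherwise, take singular points $s_\nu$ with $\nu\to0$. They are bounded, since $F_\nu$ tends to zero at infinity uniformly in $\nu$. A nonzero limit point contradicts $\|G\|<1$, and the limit point zero contradicts (14).

Let $S=(I-F_\nu)^{-1}$. As first $\nu\to0$ and then $\gamma\to0$, the $e_0$ block of $S(0)$ tends to $1/0.88$. Its $\mathcal Y$ block tends to a normal matrix with eigenvalues $(-0.1\pm0.14\mathrm i)^{-1}$, whose real part is less than $-3.3$. Fix $\gamma$ and $\nu$ so that
$$\operatorname{Re}w^*S(0)w\le2|w_0|^2-3\|w_{\mathcal Y}\|^2\qquad\text{for }w=w_0e_0+w_{\mathcal Y},\quad w_{\mathcal Y}\in\mathcal Y\otimes\mathbb C. \tag{15}$$

*Two antipodal agents.* Place agents $1$ and $2$ at $e_1$ and $-e_1$, with spins $\Sigma_1=\kappa J_{12}$ and $\Sigma_2=2\kappa J_{13}$, where $\kappa>0$. Let $(v_1,v_2)$ be a tangent eigenvector of $\Sigma_1\oplus\Sigma_2$ with eigenvalue $s$, and put $w=v_1+v_2$.

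If $s=0$, then $w$ is a nonzero combination of $e_2$ and $e_3$. If $s\ne0$, exactly one of $v_1,v_2$ is nonzero. In that case $w$ is orthogonal to $\bar w$, and Bessel's inequality gives $2|w_0|^2\le\|w\|^2$. In both cases, (15) is at most $-\frac12\|w\|^2$. Since $|s|\le2\kappa$, we can fix $\kappa$ so small that every such eigenpair satisfies
$$\operatorname{Re}w^*S(s)w<0. \tag{16}$$

*Finite swarms.* Distribute the other $N-2$ agents in proportions converging to those above, with equal numbers at the two side points. Define the frequencies by (2). The centroid is a multiple of $e_0$, so $\lambda_1=\lambda_2=0$. The equilibrium contains an antipodal pair and is therefore dispersed. The transfer matrix $F^N$ of the reservoir tends to $F_\nu$ uniformly for $\operatorname{Re}s\ge0$, so $S_N=(I-F^N)^{-1}$ tends uniformly to $S$.

Suppose that, for infinitely many $N$, $A$ has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. Eliminating the reservoir gives $u=S_N(s)w/N$ and
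$$(s-\Sigma_k)v_k=\frac1NQ_1S_N(s)w,\qquad k=1,2 .$$
The vector $(v_1,v_2)$ is nonzero, since otherwise the whole eigenvector vanishes. Normalize it to unit length. Taking inner products gives
$$\operatorname{Re}w^*S_N(s)w=N\operatorname{Re}s\ge0.$$
Along a subsequence, $(s,v_1,v_2)$ converges to an eigenpair of $\Sigma_1\oplus\Sigma_2$. This contradicts (16). $\blacksquare$

### G. Proof of Proposition 6

By (3), both $A$ and $D$ have norm at most $5$. Let $l=\lceil k/2\rceil$. The tangent vectors supported on the $k$ given agents form a $D$-invariant space of dimension $nk>(l-1)(n+1)$. It therefore contains a unit vector $v$ such that the agent components of each $D^pv$, $0\le p\le l-2$, sum to zero. By (3), $A^pv=D^pv$ for $p\le l-1$. At $t=l/45$,
$$\|e^{tA}v-e^{tD}v\|\le2\sum_{p\ge l}\frac{(l/9)^p}{p!}\le2\sum_{p\ge l}3^{-p}\le1 .$$
Since the spins are skew-symmetric, $\|e^{tD}v\|\ge e^{\delta t}\ge e^{\delta k/90}$, and the claim follows. $\blacksquare$
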